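# Optimal Quantum Speedups for Minimizing the Maximal Loss via Nested Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quantum query complexity of minimizing the maximum of $N$ convex, $1$-Lipschitz functions over the Euclidean unit ball to error $\epsilon$. For all $N$ and $\epsilon$ it is $\widetilde\Theta(\sqrt N\,\epsilon^{-1}+\epsilon^{-2})$. The best previous bounds were $\widetilde O(\sqrt N\,\epsilon^{-5/3}+\epsilon^{-8/3})$ and $\widetilde\Omega(\sqrt N\,\epsilon^{-2/3}+\epsilon^{-2})$. The classical complexity is $\widetilde\Theta(N\epsilon^{-2/3}+\epsilon^{-2})$, so the quadratic saving in $N$ necessarily comes with a larger power of $1/\epsilon$. We also give tight bounds for every $\ell_p$ ball with $1<p<\infty$. For instances of rank $r$, we show that the optimal coefficient of $\sqrt N$ is essentially $\min\{r,\ r^{1/4}\epsilon^{-1/2},\ \epsilon^{-1}\}$. Our algorithm samples from a mixture of Gibbs distributions that are frozen on nested time scales.

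## 1 Introduction

Grover search suggests that a quantum computer should handle $N$ constraints at a cost proportional to $\sqrt N$. Many quantum optimization algorithms achieve this, and most pay for it with a larger power of the inverse accuracy. Bouland, Getachew, Jin, Sidford and Tian [BGJST23] asked how much of this payment is necessary. They reduced it for zero-sum games by reusing information across samples from a slowly changing Gibbs distribution. We study their question for arbitrary convex constraints.

> *When the cost of $N$ convex constraints drops to $\sqrt N$, what is the best possible dependence on the accuracy?*

We answer it with matching upper and lower bounds. The classical complexity of the same problem is already known, so the two can be compared exactly.

### 1.1 Minimizing the maximal loss

Let $\mathcal X\subset\mathbb R^d$ be convex and compact, and let $f_1,\dots,f_N$ be convex and $1$-Lipschitz on $\mathcal X$. We seek an *$\epsilon$-minimizer* of
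$$F(x):=\max_{i\in[N]}f_i(x),$$
that is, a point $x\in\mathcal X$ with $F(x)\le\min_{\mathcal X}F+\epsilon$. A query returns the value and a subgradient of one function at one point. Linear functions on a simplex give one player's problem in a zero-sum game. Linear functions on a ball give maximum-margin classification.

On the Euclidean unit ball, the dimension-independent classical complexity is $\widetilde\Theta(N\epsilon^{-2/3}+\epsilon^{-2})$ [CJJS21, ACJJS21]. Wang, Zhang and Li [WZL24] gave a quantum algorithm with $\widetilde O(\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3})$ queries and proved a lower bound of $\widetilde\Omega(\sqrt N\epsilon^{-2/3})$.

**Our result.** Neither of these quantum bounds is tight.

**Theorem 1** (informal, see Theorem 5). *On the Euclidean unit ball, the quantum query complexity of finding an $\epsilon$-minimizer is $\widetilde\Theta(\sqrt N\epsilon^{-1}+\epsilon^{-2})$. On the unit $\ell_p$ ball with $1<p<\infty$, it is $\widetilde\Theta(\sqrt{NK}+K)$, where $K=\epsilon^{-\max\{2,p\}}$.*

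In the Euclidean case this has three consequences.

1. A tradeoff is inherent. No algorithm makes $\widetilde O(\sqrt N\epsilon^{-c})+\mathrm{poly}(1/\epsilon)$ queries with $c<1$, although the classical coefficient of $N$ is only $\epsilon^{-2/3}$.
2. The tradeoff never makes the quantum algorithm worse than the classical one, since $\sqrt N\epsilon^{-1}\le N+\epsilon^{-2}$. For $N\le\epsilon^{-2}$, the maximum of $N$ functions costs no more than a single function, up to logarithms.
3. For $N\ge\epsilon^{-2}$ the lower bound already holds for affine functions, so general convex constraints are no harder than linear ones. Classically, the two cases cost $N\epsilon^{-2/3}$ and at most $N$ queries.

We also determine how the tradeoff depends on the intrinsic dimension. An instance has *rank at most $r$* if all subgradients returned by the oracle lie in one unknown subspace of dimension at most $r$.

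**Theorem 2** (informal, see Theorem 6). *For $N\ge\epsilon^{-2}$, the quantum query complexity of Euclidean instances of rank $r$ is*
$$\sqrt N\cdot\min\{r,\ r^{1/4}\epsilon^{-1/2},\ \epsilon^{-1}\},$$
*up to logarithms and, in the middle regime, an arbitrarily small power of $1/\epsilon$.*

For $r\le\epsilon^{-2/3}$, it is therefore optimal to combine a cutting plane method with Grover search. Above that rank, the coefficient of $\sqrt N$ must exceed the classical coefficient $\epsilon^{-2/3}$ of $N$.

### 1.2 Nested Gibbs sampling

Many classical methods make at most $K$ updates, each driven by a violated constraint. Finding each constraint by quantum search costs $K\sqrt N$ queries in total. If all $K$ constraints could be sought at once, the cost would be $\sqrt{NK}$. The obstacle is that each update changes which constraints are violated.

**Our result.** For convex constraints, the cost of a single batched search is achievable.

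**Theorem 3** (informal, see Theorem 4). *Suppose that, on feasible instances, the squared violations that drive the updates of an online method sum to at most $K\epsilon^2$. Then a quantum algorithm satisfies all $N$ constraints to error $O(\epsilon)$ with $\widetilde O(\sqrt{NK}+K)$ queries.*

The online method is used as a black box. Hence the theorem applies to mirror descent in any geometry, including the simplex and the set of density matrices, where $K=O(\epsilon^{-2}\log d)$.

### 1.3 Related work

**Table 1. Minimizing the maximal loss on the Euclidean ball.** Logarithmic factors are omitted.

| Result | Query model | Queries |
|---|---|---|
| subgradient method | classical | $N\epsilon^{-2}$ |
| ball acceleration, tight [CJJS21, ACJJS21] | classical | $N\epsilon^{-2/3}+\epsilon^{-2}$ |
| subgradient method with maximum finding | quantum | $\sqrt N\epsilon^{-2}$ |
| ball acceleration [WZL24] | quantum | $\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3}$ |
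| lower bounds [WZL24, GKNS21] | quantum | $\sqrt N\epsilon^{-2/3}+\epsilon^{-2}$ |
| **Theorem 1, tight** | quantum | $\sqrt N\epsilon^{-1}+\epsilon^{-2}$ |

**Quantum algorithms for games.** The solvers of [vAG19, BGJST23] speed up the sampling step of [GK95]. That of [BGJST23] uses about $\epsilon^{-1}$ phases of $\epsilon^{-1}$ samples each. This amounts to $\sqrt N\epsilon^{-3/2}$ payoff evaluations, each costing about $\epsilon^{-1}$ queries to matrix entries. Theorem 3 lowers the coefficient of $\sqrt N$ in the number of evaluations to $\epsilon^{-1}$ and does not need linearity. All our bounds count function queries rather than entry queries. We use the batched sampler of Hamoudi [Ham22], which is a static counterpart of the hints of [BGJST23].

**Reweighting methods.** Playing an online learner against sampled constraints is the approach of [CHW12, SW16], and is related to Clarkson's algorithm [Cla95]. Within one phase we use the standard exponential potential for losses of bounded width [PST95]. The new ingredient is the nesting of phases around one shared learner. Our learners use known ideas: mirror descent with Polyak-type steps, and a Gaussian-weighted centroid as in [BKLLS20].

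**Lower bounds.** Our main hard instance consists of parallel copies of a chain adapted from [CJJS21]. A single such chain underlies the bound of [WZL24]. The additive term comes from Nemirovski's function [NY83], and its quantum hardness for $p=2$ is due to [GKNS21]. Our progress measure is in the style of Zhandry's recording method [Zha19].

### 1.4 Future work

The upper bound of Theorem 2 applies with $r=d$, but our hard instances have ambient dimension much larger than their rank. We do not know whether the same three regimes are optimal when $d=r$. We also leave open the complexity of smooth losses when $N<\epsilon^{-2}$.

### 1.5 Organization

Section 2 fixes the model. Section 3 states the algorithm and derives the main theorems from their components. Section 4 analyzes the algorithm, and Section 5 proves the lower bounds. Appendix A constructs the learners.

## 2 Preliminaries

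**General notation.** We assume $N\ge2$ and $\epsilon\le\frac1{10}$. The notation $\widetilde O$ hides factors polylogarithmic in $N$, $1/\epsilon$ and $K$. Constants, including exponents of logarithms, may depend on the fixed parameters $p$ and $\delta$. The unit $\ell_p$ ball is $\mathbb B_p$. Powers and exponentials of vectors are taken entrywise.

**Computation and access model.** A query applies the unitary
$$|i,x,y\rangle\mapsto|i,x,\,y\oplus(f_i(x),\nabla f_i(x))\rangle,\qquad i\in[N],\ x\in\mathcal X,$$
where $\nabla f_i(x)$ is a fixed subgradient of dual norm at most $1$. As in [BGJST23], we treat arithmetic as exact. Algorithms must output a classical point and succeed with probability at least $\frac23$.

Our algorithms put only the index $i$ in superposition, and they use subgradients only from classical queries. Our lower bounds also allow superpositions over any countable set of points of $\mathcal X$.

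**Quantum subroutines.** We need two known results.

**Fact 1** ([DH96]). *Given query access to $w\in\mathbb R^N$, a largest entry can be found with failure probability $\zeta$ using $O(\sqrt N\log\frac1\zeta)$ queries.*

**Fact 2** ([Ham22, Theorems 1–3]). *Given query access to a nonzero $w\in\mathbb R^N_{\ge0}$ and an integer $k\ge1$, there is a sampler whose preprocessing fails with probability at most $\zeta$. If it does not fail, the sampler returns $k$ independent samples from $w/\|w\|_1$, using $O(\sqrt{Nk}\log\frac1\zeta)$ queries in expectation overall.*

Fact 2 is stated in [Ham22] for $k\le N$. For larger $k$, read all of $w$.

## 3 Overview of approach

### 3.1 Minimizing the maximal loss with an online learner

**Definition 1** (Learner). A *learner* is a deterministic procedure that holds a point of $\mathcal X$ and may move it whenever it receives a *cut*. A cut is a pair $(u,D)$ with $\|u\|_*\le1$ and $D>\epsilon$. Let $x_t$ be the point held when the cut $(u_t,D_t)$ arrives. The sequence of cuts is *consistent* if some $x^\star\in\mathcal X$ satisfies
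$$\langle u_t,x_t-x^\star\rangle\ge D_t\quad\text{for all }t.$$
For instances of rank $r$, consistency also requires the $u_t$ to span at most $r$ dimensions. For $q\in\{1,2\}$ and $K\ge1$, a *$(q,K)$-learner* is one for which every consistent sequence has $\sum_t(D_t/\epsilon)^q\le K$.

Fix a target value $v$. If $f_i(x)>v+\epsilon$ at the current point $x$, then $(\nabla f_i(x),\,f_i(x)-v)$ is a cut. When $v\ge\min F$, convexity makes every sequence of such cuts consistent, with $x^\star$ a minimizer of $F$.

The following learners are constructed in Appendix A.

**Lemma 1.** *The ball $\mathbb B_p$, for $1<p<\infty$, has a $(2,K)$-learner with $K=O(\epsilon^{-\max\{2,p\}})$. The simplex with the $\ell_1$ norm, and the $d\times d$ density matrices with the trace norm, have one with $K=O(\epsilon^{-2}\log d)$.*

**Lemma 2.** *For instances of rank $r$ on $\mathbb B_2$, there is a $(1,K)$-learner with $K=5\sqrt r\,\epsilon^{-1}\ln(9/\epsilon)$. Its consistent sequences have length at most $3r\ln(9/\epsilon)$.*

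To state the algorithm, define the convex, nonnegative *violations*
$$g_i(x):=\max\Big\{0,\ \frac{f_i(x)-v}{\epsilon}-1\Big\}.$$
For a set $S$ of time steps, let $\bar x_S$ be the average of the iterates $x_t$ with $t\in S$. Put
$$G_i(S):=|S|\,g_i(\bar x_S),\qquad G_i(\emptyset):=0.$$
Computing $G_i(S)$ takes one query, however large $S$ is. By convexity, for disjoint $S$ and $A$,
$$G_i(S\cup A)\le G_i(S)+G_i(A)\qquad\text{and}\qquad G_i(A)\le\sum_{t\in A}g_i(x_t).\tag{1}$$

The algorithm has integer parameters $b\ge2$ and $m\ge1$. Set
$$T:=b^{2m},\qquad\Lambda:=\lceil2\ln N\rceil\ge2,\qquad C_\ell:=T/\Lambda^\ell\quad(0\le\ell\le m+1).$$
For $0\le\ell\le m$, split $[T]$ into $b^\ell$ consecutive intervals of length $T_\ell:=T/b^\ell$. These are the *phases of level $\ell$*. The phases of level $m+1$ are the single steps. Let $\pi$ be the distribution on $\{0,\dots,m\}$ with $\pi_\ell\propto b^{-\ell}$, so that
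$$\tfrac12b^{-\ell}\le\pi_\ell\le b^{-\ell}.$$

---

**Algorithm 1: NestedSolver$(v,b,m)$**

Initialize the learner and set $S_0,\dots,S_m\leftarrow\emptyset$. For $t=1,\dots,T$:

1. Let $x_t$ be the learner's point. For $0\le\ell\le m$, let $\mu_t^\ell$ denote the Gibbs distribution on $[N]$ proportional to $\exp(G(S_\ell)/C_{\ell+1})$.
2. Draw $\ell_t\sim\pi$, and then draw $i_t\sim\mu_t^{\ell_t}$.
3. If $f_{i_t}(x_t)>v+\epsilon$, give the learner the cut $(\nabla f_{i_t}(x_t),\,f_{i_t}(x_t)-v)$.
4. Add $t$ to $S_m$.
5. For $\ell=m,m-1,\dots,1$, if $t$ ends a phase of level $\ell$:
   - if $\max_iG_i(S_\ell)\le C_\ell$, set $S_{\ell-1}\leftarrow S_{\ell-1}\cup S_\ell$;
   - in either case, reset $S_\ell\leftarrow\emptyset$.

Return $\bar x_{S_0}$, or $x_1$ if $S_0$ is empty.

---

Each set $S_\ell$ can be stored as a count and a vector sum. The distributions $\mu_t^\ell$ are never written down. We prove the following two guarantees in Section 4.

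**Proposition 1.** *Suppose that $v\ge\min F$, that the learner is a $(q,K)$-learner, and that*
$$T\ge\Lambda^{m+1}K^{1/q},\qquad T\ge16\cdot4^qK\sum_{\ell=0}^m\Big(\frac{\Lambda^q}{b^{q-1}}\Big)^{\ell}.\tag{2}$$
*Then, with probability at least $\frac34$, Algorithm 1 returns a point $x$ with $F(x)\le v+3\epsilon$.*

**Proposition 2.** *For every $v$, the output distribution of Algorithm 1 can be sampled to total variation error $\frac1{12}$ with $O(m\sqrt{bNT}\log T+T)$ quantum queries.*

**Theorem 4.** *Given a $(q,K)$-learner and a value $v\ge\min F$, a quantum algorithm finds $x$ with $F(x)\le v+3\epsilon$ with probability at least $\frac23$. It makes*

- *$\widetilde O(\sqrt{NK}+K)$ queries if $q=2$;*
- *$\widetilde O(\sqrt NK^{1/2+\delta}+K)$ queries if $q=1$, for any fixed $\delta>0$.*

*The query bounds also hold when $v<\min F$.*

*Proof.* By Propositions 1 and 2, it suffices to choose parameters that satisfy (2).

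For $q=2$, take $b=\Lambda^2$. Let $m$ be the least positive integer with $T=\Lambda^{4m}\ge256(m+1)K$, which is the second condition of (2). The first holds because
$$T/\Lambda^{m+1}\ge\Lambda^{2m}=\sqrt T\ge\sqrt K.$$
Minimality gives $m=O(\log 2K)$ and $T\le256\,m\Lambda^4K=\widetilde O(K)$.

For $q=1$, take $m=\lceil1/\delta\rceil$ and $b=\lceil(128K\Lambda^{m+1})^{1/(2m)}\rceil$. Both conditions hold, since $\sum_{\ell\le m}\Lambda^\ell\le2\Lambda^m$. As $m$ is constant, $T=\widetilde O(K)$ and $b=\widetilde O(K^{\delta})$. ∎

**Theorem 5.** *Fix $1<p<\infty$ and let $K=\epsilon^{-\max\{2,p\}}$. In every dimension, an $\epsilon$-minimizer on $\mathbb B_p$ can be found with $\widetilde O(\sqrt{NK}+K)$ quantum queries. In sufficiently large dimension, $\Omega(\sqrt{NK}+K)$ queries are necessary.*

**Theorem 6.** *Let $N\ge\epsilon^{-2}$ and fix $\delta>0$. Given $r$, an $\epsilon$-minimizer of an instance of rank at most $r$ on $\mathbb B_2$ can be found with*
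$$\widetilde O\big(\sqrt N\min\{r,\ r^{1/4}\epsilon^{-1/2-\delta},\ \epsilon^{-1}\}\big)$$
*quantum queries. In sufficiently large ambient dimension, $\Omega(\sqrt N\min\{r,\ r^{1/4}\epsilon^{-1/2},\ \epsilon^{-1}\})$ queries are necessary.*

*Proof of the upper bounds in Theorems 5 and 6.* We bisect on $v$. Compute $F(0)$ by Fact 1 and start with $[v_-,v_+]=[F(0)-1,F(0)]$. We maintain two invariants: $\min F\ge v_-$, and we know a point of value at most $v_++3\epsilon$.

At the midpoint $v$, run Theorem 4 $O(\log\frac1\epsilon)$ times and evaluate $F$ at each output by Fact 1. If some output has value at most $v+3\epsilon$, set $v_+=v$. Otherwise set $v_-=v$. By a union bound, with probability at least $\frac23$ the invariants survive all $O(\log\frac1\epsilon)$ rounds. Once $v_+-v_-\le\epsilon$, we hold a $4\epsilon$-minimizer, and we rescale $\epsilon$.

With Lemma 1 this proves the upper bound of Theorem 5. It also gives the third bound of Theorem 6, since $\epsilon^{-2}\le\sqrt N\epsilon^{-1}$ there.

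The second bound of Theorem 6 matters only when $r\le\epsilon^{-2}$. Lemma 2 then gives $K=\widetilde O(\sqrt r/\epsilon)\le\widetilde O(\epsilon^{-2})\le\widetilde O(N)$, so the additive term $K$ is dominated. Apply Theorem 4 with $\delta/2$ in place of $\delta$.

For the first bound, replace Theorem 4 by a direct loop. Find the largest $f_i(x)$ by Fact 1, stop if it is at most $v+\epsilon$, and otherwise give its cut to the learner of Lemma 2. If $v\ge\min F$, the loop stops after at most $3r\ln(9/\epsilon)$ cuts, so we abort if it runs longer. ∎

### 3.2 Choosing when to rebuild the sampler

We explain the design informally in the Euclidean case, where about $K=\epsilon^{-2}$ samples are needed.

*Solution 1: no reuse.* Drawing each sample separately, as in [vAG19], costs $K\sqrt N$ evaluations.

*Solution 2: one time scale.* Splitting the samples into $R$ equal batches, as in [BGJST23], costs $R\sqrt{NK/R}=\sqrt{NKR}$. One would like $R$ to be polylogarithmic. However, a classical algorithm could prepare each batch with $N$ evaluations, so the lower bound of [CJJS21] forces $R\gtrsim\epsilon^{-2/3}$. Equal batches therefore stall at $\sqrt N\epsilon^{-4/3}$.

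*Solution 3: nested time scales.* Many distributions are needed, but most samples can come from a few of them.

Multiplicative weights needs only about $b$ updates if the worst violation in a round is at most $b/\Lambda$ times the target accuracy. Algorithm 1 treats the average over a subphase as one round. It enforces the required bound on that average by running the same scheme one level down. Level $\ell$ thus aims at average violation $C_\ell/T_\ell=(b/\Lambda)^\ell$.

The learner's budget is quadratic in the violations and is shared by all phases. Level $\ell$ therefore needs only about $K(\Lambda/b)^{2\ell}$ samples over the entire run. A phase that misses its target uses a noticeable part of the budget, so such phases are rare and can be discarded. With $b=\Lambda^2$, each level has $b$ times as many batches as the previous one and $b$ times fewer samples. All levels then cost about $\sqrt{NK}$.

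## 4 Nested Gibbs sampling

### 4.1 Bounding the violation in a phase

Assume the hypotheses of Proposition 1. A positive violation $g_i(x_t)$ corresponds to a cut with $D/\epsilon=g_i(x_t)+1$. Hence, in every execution,
$$\sum_{t=1}^Tg_{i_t}(x_t)^q\le K,\qquad\text{and}\qquad g_i(x_t)\le K^{1/q}\le C_{m+1}\ \text{ for all }i,t.\tag{3}$$
For the second claim, note that if $g_i(x_t)>0$, then the cut from $f_i$ could be appended consistently to the cuts made before step $t$.

For a phase $I$ of level $\ell\le m$, let $S(I)$ be the value of $S_\ell$ at the end of $I$, after all merges into it and before any reset. Call $I$ *bad* if $\max_iG_i(S(I))>C_\ell$.

**Lemma 3.** *Every bad phase $I$ of level $\ell\le m$ satisfies*
$$\sum_{t\in I}\langle\mu_t^\ell,g(x_t)\rangle>\frac{C_\ell}4.$$

*Proof.* Write $C=C_{\ell+1}$ and define
$$\Phi(S):=C\ln\sum_{i\in[N]}\exp(G_i(S)/C)\ \ge\ \max_iG_i(S).$$
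At the start of $I$ the set $S_\ell$ is empty, and $\Phi(\emptyset)=C\ln N\le C_\ell/2$.

Let $J\subseteq I$ be a phase of level $\ell+1$. During $J$, the set $S_\ell$ has a fixed value $S$, so $\mu_t^\ell$ is a fixed distribution $\mu$. At the end of $J$, a possibly empty set $A\subseteq J$ is added to $S$. It satisfies $0\le G_i(A)\le C$ for all $i$. This follows from the test in step 5 when $\ell<m$, and from (3) when $\ell=m$.

Using (1), the inequality $e^z\le1+2z$ on $[0,1]$, and $g\ge0$, we get
$$\Phi(S\cup A)-\Phi(S)\le C\ln\sum_i\mu_ie^{G_i(A)/C}\le2\langle\mu,G(A)\rangle\le2\sum_{t\in J}\langle\mu_t^\ell,g(x_t)\rangle.$$
Summing over $J$ gives
$$C_\ell<\Phi(S(I))\le\frac{C_\ell}2+2\sum_{t\in I}\langle\mu_t^\ell,g(x_t)\rangle.\qquad∎$$

### 4.2 Proof of Proposition 1

The point $x_t$ and all the distributions $\mu_t^\ell$ are determined by the draws made before step $t$. Taking expectations in (3) gives
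$$\sum_{\ell=0}^m\pi_\ell\,\mathbb E\sum_{t=1}^T\langle\mu_t^\ell,g(x_t)^q\rangle\le K.$$
All terms are nonnegative, so for each level $\ell$,
$$\mathbb E\sum_{t=1}^T\langle\mu_t^\ell,g(x_t)^q\rangle\le2b^\ell K.\tag{4}$$
By Lemma 3 and Jensen's inequality, a bad phase $I$ of level $\ell$ has
$$\sum_{t\in I}\langle\mu_t^\ell,g(x_t)^q\rangle\ge T_\ell\Big(\frac{C_\ell}{4T_\ell}\Big)^q=|I|\cdot4^{-q}\Big(\frac b\Lambda\Big)^{q\ell}.\tag{5}$$
Let $B$ be the total length of the bad phases over all levels $0,\dots,m$. Phases of the same level are disjoint, so (4), (5) and (2) give
$$\mathbb E B\le\sum_{\ell=0}^m2\cdot4^qK\Big(\frac{\Lambda^q}{b^{q-1}}\Big)^\ell\le\frac T8.$$
By Markov's inequality, $B<T/2$ with probability at least $\frac34$. Assume this event.

The single phase of level $0$ has length $T$, so it is not bad. Thus the final set $S_0$ satisfies $G_i(S_0)\le C_0=T$ for all $i$. A step reaches $S_0$ unless it lies in a bad phase, so $|S_0|>T/2$. Therefore $g_i(\bar x_{S_0})<2$ for every $i$, which means $F(\bar x_{S_0})\le v+3\epsilon$. ∎

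### 4.3 Proof of Proposition 2

Draw $\ell_1,\dots,\ell_T$ in advance. At the start of a phase $J$ of level $\ell+1$, the distribution $\mu_t^\ell$ is already fixed for all $t\in J$. So is the number $k_J$ of steps $t\in J$ with $\ell_t=\ell$. If $k_J\ge1$, draw all $k_J$ samples at once by Fact 2, and read each only when its step arrives. This does not change the joint law of the pairs $(\ell_t,i_t)$. Perform the tests of step 5 by Fact 1.

In both subroutines, one entry is computed and uncomputed with $O(1)$ queries at the classical point $\bar x_{S_\ell}$. There are at most $3T$ subroutine calls, and we give each a failure probability of $1/(72T)$.

Consider the ideal execution in which no call fails. Omitting a common factor $O(\log T)$, the expected costs are as follows.

- **Each level $\ell<m$.** There are $b^{\ell+1}$ phases $J$, each with $\mathbb Ek_J\le b^{-\ell}T_{\ell+1}=Tb^{-2\ell-1}$. By concavity, the cost is at most $b^{\ell+1}\sqrt{NTb^{-2\ell-1}}=\sqrt{bNT}$.
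- **Level $m$.** Samples are drawn singly, and their expected number is at most $Tb^{-m}=\sqrt T$. The cost is at most $\sqrt{NT}$.
- **Tests.** There are $\sum_{\ell=1}^mb^\ell\le2\sqrt T$ tests, which cost at most $2\sqrt{NT}$.

Step 3 adds $T$ queries. The expected total is therefore at most some $X=O(m\sqrt{bNT}\log T+T)$.

Stop the algorithm if it would exceed $24X$ queries. Stopping changes the output law by at most $\frac1{24}$, and subroutine failures change it by at most another $\frac1{24}$. ∎

## 5 Lower bounds

### 5.1 Following hidden chains

Fix $p\ge2$, positive integers $k,R,n$, and $\alpha>0$. Set
$$\xi:=\frac1{100R^2\sqrt n},\qquad W:=\lceil\alpha^{-p}\xi^{-2}\rceil.$$
Coordinates are indexed by $[k]\times[R]\times[W]$, and functions by pairs $(j,a)\in[k]\times[n]$. The input consists of $k$ chains of $R$ links. Link $t$ of chain $j$ is a hidden pair
$$z_{j,t}=(a_{j,t},w_{j,t})\in[n]\times[W].$$
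Write $y_{j,t}(x)$ for the coordinate of $x$ with index $(j,t,w_{j,t})$. The link is *heavy at $x$* if $|y_{j,t}(x)|\ge\alpha$, and *light* otherwise.

A point of $\mathbb B_p$ has at most $\alpha^{-p}$ coordinates of magnitude at least $\alpha$. So for a fixed $x\in\mathbb B_p$ and a uniformly random input, the probability that any link is heavy at $x$ is at most $\xi^2$.

Call an oracle *chained* if its answer to a query $(j,a,x)$ depends on the input only through chain $j$, and the following holds for each $0\le t<R$. There are functions $A_t$ and $A'_t$ of the query and of the first $t$, respectively $t+1$, links of chain $j$, such that:

- **(a)** if links $t+1,\dots,R$ of chain $j$ are light at $x$, the answer equals $A'_t$;
- **(b)** if in addition $a\ne a_{j,t+1}$, the answer equals $A_t$.

**Lemma 4.** *Suppose an algorithm with a chained oracle outputs, with probability at least $\frac23$, a point of $\mathbb B_p$ at which the last link of every chain is heavy. Then it makes at least $kR\sqrt n/10$ queries.*

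*Proof.* Defer all measurements, and place the input in registers initialized to the uniform superposition. A query becomes a Hermitian unitary controlled by those registers.

Let $\Pi_{j,t}$ project onto the states in which the registers $z_{j,t+1},\dots,z_{j,R}$ are all in uniform superposition. Thus $\Pi_{j,0}\preceq\dots\preceq\Pi_{j,R}=I$. With $\Pi_{j,-1}=0$, define
$$E_{j,t}:=\Pi_{j,t}-\Pi_{j,t-1},\qquad\Gamma_j:=\sum_{t=0}^RtE_{j,t},\qquad\Gamma:=\sum_{j=1}^k\Gamma_j.$$
The expectation of $\Gamma$ starts at $0$, and only queries can change it.

*Effect of one query.* The change is at most the norm of the commutator of $\Gamma$ with the query. This commutator is block diagonal in the query register, so fix a query $(j,a,x)$ and let $O$ be its block. Then $O$ commutes with $\Gamma_{j'}$ for $j'\ne j$. We drop the index $j$ from the projectors.

Suppose an event depends only on the links after $t$ and has probability $\rho$. Its projector $P$ satisfies $\|P\Pi_t\|=\sqrt\rho$. Hence, if another oracle $O'$ agrees with $O$ outside that event, then $\|(O-O')\Pi_t\|\le2\sqrt\rho$.

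The oracle that answers $A'_t$ commutes with $\Pi_{t+1}$, and the oracle that answers $A_t$ commutes with $\Pi_t$. So (a) and (b) give
$$\|(I-\Pi_{t+1})O\Pi_t\|\le2\xi,\qquad\|(I-\Pi_t)O\Pi_t\|\le2\xi+2n^{-1/2}.$$
Since $O$ is Hermitian, $[\Gamma_j,O]=Y-Y^*$, where
$$Y=\sum_{s=1}^Rs\sum_{t=0}^{R-s}E_{t+s}OE_t.$$
For fixed $s$, the terms of the inner sum act on orthogonal subspaces and have orthogonal ranges. The norm of that sum is therefore the largest norm of a term. This is at most $2\xi+2n^{-1/2}$ for $s=1$, and at most $2\xi$ for $s\ge2$. Consequently
$$\|[\Gamma_j,O]\|\le2\big(2n^{-1/2}+2R^2\xi\big)\le5n^{-1/2}.$$

*The final state.* Let $\psi$ be the final state. Let $M_j$ project onto the event that the output lies in $\mathbb B_p$ and that link $R$ of chain $j$ is heavy at it. For each fixed output this event has probability at most $\xi^2$, so $\|M_j\Pi_{j,R-1}\|\le\xi$. It follows that
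$$\sqrt{2/3}\le\|M_j\psi\|\le\xi+\|E_{j,R}\psi\|.$$
Thus $\|E_{j,R}\psi\|^2\ge\frac12$ for every $j$, and $\langle\psi,\Gamma\psi\rangle\ge kR/2$. Dividing by $5n^{-1/2}$ proves the lemma. ∎

### 5.2 Two hard families

In both families below, each instance has a point $x^\star$ with $\|x^\star\|_p\le\frac12$. We prove the lower bounds for the task of finding $x\in\mathbb B_p$ with $F(x)\le F(x^\star)+\epsilon$. Every $\epsilon$-minimizer solves this task.

**Lemma 5.** *Let $k\le N$ and $kR^{p+1}\le(10\epsilon)^{-p}$. On a family of instances of rank at most $kR$, the task requires $R\sqrt{Nk}/15$ queries. If $R=1$, the functions can be taken affine.*

*Proof.* Take $n=\lfloor N/k\rfloor$ and $\alpha=\epsilon$. Let $y_{j,0}$ be the constant $5R\epsilon$, and define
$$h_{j,t}(x):=\tfrac12\big(y_{j,t-1}(x)-y_{j,t}(x)\big)-\epsilon,\qquad f_{j,a}(x):=\max\big(\{0\}\cup\{h_{j,t}(x):a_{j,t}=a\}\big).$$
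The remaining $N-kn$ functions are zero, and queries to them commute with $\Gamma$. The oracle returns the subgradient $0$ when the value is $0$, and otherwise the gradient of the first maximizing term. These subgradients have dual norm at most $1$ and are supported on the $kR$ hidden coordinates.

If links $t+1,\dots,R$ of chain $j$ are light at $x$, then $h_{j,s}(x)<0$ for all $s\ge t+2$. Deleting those terms does not change the answer, which gives (a). If also $a\ne a_{j,t+1}$, the term $h_{j,t+1}$ is absent, which gives (b).

Let $x^\star$ equal $5R\epsilon$ on the hidden coordinates and $0$ elsewhere. Then $F(x^\star)=0$ and $\|x^\star\|_p=5\epsilon(kR^{p+1})^{1/p}\le\frac12$.

If $F(x)\le\epsilon$, then $y_{j,t}(x)\ge y_{j,t-1}(x)-4\epsilon$ for all $j$ and $t$. Hence $y_{j,R}(x)\ge R\epsilon\ge\alpha$ for every $j$. By Lemma 4, the number of queries is at least $kR\sqrt n/10\ge R\sqrt{Nk}/15$.

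When $R=1$, the same argument applies with $f_{j,a}=h_{j,1}$ for $a=a_{j,1}$ and $f_{j,a}=0$ otherwise. ∎

**Lemma 6.** *Even when all $N$ functions are equal, the task requires $\Omega(\epsilon^{-p})$ queries.*

*Proof.* Take $k=n=1$, $R=\lfloor(4\epsilon)^{-p}\rfloor$ and $\alpha=\epsilon/(2R+1)$. Let
$$f(x):=\max_{t\in[R]}\big(-y_{1,t}(x)-2\alpha t\big),$$
and let the oracle return the gradient of the first maximizing term.

If the links after $t$ are light, then term $t+1$ strictly exceeds every later term. This gives (a), and (b) is vacuous.

Let $x^\star$ equal $2\epsilon$ on the hidden coordinates and $0$ elsewhere. Then $\|x^\star\|_p\le\frac12$ and $f(x^\star)\le-2\epsilon$. Any $x$ with $f(x)\le-\epsilon$ has $y_{1,R}(x)\ge\epsilon-2\alpha R=\alpha$. By Lemma 4, at least $R/10$ queries are needed. ∎

### 5.3 Proof of the lower bounds in Theorems 5 and 6

*Theorem 5 for $p\ge2$.* Lemma 6 gives $\Omega(K)$, which suffices when $N\le K$. When $N>K$, Lemma 5 with $R=1$ and $k=\lfloor(10\epsilon)^{-p}\rfloor$ gives $\Omega(\sqrt{NK})$.

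*Theorem 5 for $1<p<2$.* Take either Euclidean hard family, in dimension $d$, and let $p^*$ be the dual exponent of $p$. By Dvoretzky's theorem [Dvo61], for large enough $d'$ there is a linear map $L:\mathbb R^d\to\mathbb R^{d'}$ with
$$\tfrac12\|u\|_2\le\|Lu\|_{p^*}\le\|u\|_2\quad\text{for all }u.$$
Comparing support functions gives $\frac12\mathbb B_2\subseteq L^\top\mathbb B_p\subseteq\mathbb B_2$.

The functions $f_i\circ L^\top$ form a valid instance on $\mathbb B_p$, and a query to it can be simulated with two Euclidean queries. Since $x^\star\in L^\top\mathbb B_p$, an $\epsilon$-minimizer $x$ of this instance satisfies $F(L^\top x)\le F(x^\star)+\epsilon$. So the Euclidean bounds carry over.

*Theorem 6.* Let $M=(10\epsilon)^{-2}$, so that $1\le M\le N$. Lemma 5 gives $\Omega(R\sqrt{Nk})$ whenever $kR\le r$ and $kR^3\le M$. There are three cases.

- If $r\le M^{1/3}$, take $k=1$ and $R=r$. Then $R\sqrt k=r$.
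- If $M^{1/3}<r\le M$, take $R=\lfloor\sqrt{M/r}\rfloor$, which lies in $[1,r]$, and $k=\lfloor r/R\rfloor$. Then $kR^3\le rR^2\le M$, and $R\sqrt k\ge\sqrt{Rr/2}\ge\frac12(rM)^{1/4}$.
- If $r>M$, take $R=1$ and $k=\lfloor M\rfloor$. Then $R\sqrt k=\Omega(\epsilon^{-1})$.

In each case $R\sqrt k=\Omega(\min\{r,\ r^{1/4}\epsilon^{-1/2},\ \epsilon^{-1}\})$. ∎

## A Constructing the learners

**Proof of Lemma 1.** Let $\varphi$ be a convex function whose Bregman divergence satisfies $V_x(y)\ge\frac1s\|x-y\|^s$ for some $s\ge2$. Suppose that $V_{x_1}(y)\le\Theta$ for all $y\in\mathcal X$, where $x_1$ is the starting point. On a cut $(u,D)$, move from $x$ to
$$x^+:=\arg\min_{y\in\mathcal X}\big\{D^{s-1}\langle u,y\rangle+V_x(y)\big\}.$$
Write $\rho=\|x^+-x\|$. The optimality condition and consistency give
$$V_x(x^\star)-V_{x^+}(x^\star)\ge D^{s-1}\langle u,x^+-x^\star\rangle+V_x(x^+)\ge D^s-D^{s-1}\rho+\frac{\rho^s}s\ge\frac{D^s}s.$$
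The last step minimizes over $\rho$. Telescoping and using $D_t>\epsilon$, we obtain
$$\sum_t(D_t/\epsilon)^2\le\sum_t(D_t/\epsilon)^s\le s\Theta\epsilon^{-s}.$$

The standard choices of $\varphi$ now give the lemma.

- On $\mathbb B_p$ with $p\le2$, use $\|x\|_p^2/(2(p-1))$, with $s=2$ and $x_1=0$.
- On $\mathbb B_p$ with $p\ge2$, use $2^{p-2}\|x\|_p^p/p$, with $s=p$ and $x_1=0$.
- On the simplex or the density matrices, use negative entropy and start at the uniform point. Pinsker's inequality gives $s=2$, and $\Theta=\ln d$. ∎

**Proof of Lemma 2.** We may assume $r\le d$. Let $\nu=\mathcal N(0,I_d/r)$. We use two standard facts about $\nu$ conditioned on a convex set, where $c$ denotes the conditional mean.

1. Every halfspace containing $c$ has conditional probability at least $1/e$. This holds for all log-concave distributions [LV07].
2. For $\|u\|_2\le1$ and $s>0$, the event $\langle u,y-c\rangle\le-s$ has conditional probability at most $e^{-rs^2/2}$. This is Gaussian concentration, because the conditional law is a $1$-Lipschitz image of $\nu$ [Caf00].

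The learner keeps a polyhedron $\mathcal P$, initially $\mathbb R^d$, and holds the mean $c$ of $\nu$ conditioned on $\mathcal P$. On a cut $(u,D)$, it intersects $\mathcal P$ with
$$\{y:\langle u,y-c\rangle\le-D/2\}$$
and recomputes $c$. Then, while $\|c\|_2>1$, it intersects $\mathcal P$ with $\{y:\langle c,y\rangle\le\|c\|_2\}$ and recomputes $c$ again.

Let $H=r\ln(9/\epsilon)$. If $\nu(\mathcal P)$ ever falls below $e^{-H}$, the learner holds $0$ from then on. Each intersection excludes the current mean, so by the first fact the inner loop terminates. None of this uses queries.

Consider a consistent sequence, and let $U$ be an $r$-dimensional subspace containing all its vectors $u_t$. Projecting $x^\star$ onto $U$ preserves consistency, so assume $x^\star\in U$. The measure $\nu$ factors over $U$ and $U^\perp$. By induction, every mean and every normal of an added halfspace therefore lies in $U$.

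Let $P_U$ be the orthogonal projection onto $U$, and define
$$Z:=\big\{y:\|P_Uy-(1-\epsilon/4)x^\star\|_2\le\epsilon/4\big\}.$$
Each $y\in Z$ has $\|P_Uy\|_2\le1$, so it survives the inner loop. It also has $\|P_Uy-x^\star\|_2\le\epsilon/2$. For a cut $(u,D)$ this gives $\langle u,y-c\rangle\le-D+\epsilon/2\le-D/2$. Hence $Z\subseteq\mathcal P$ at all times.

On the unit ball of $U$, the marginal density of $\nu$ is at least $(r/(2\pi e))^{r/2}$. The ball $P_UZ$ contains a cube of side $\epsilon/(2\sqrt r)$. Therefore
$$\nu(\mathcal P)\ge\nu(Z)\ge\Big(\frac{\epsilon}{2\sqrt{2\pi e}}\Big)^r\ge e^{-H}.$$

By the two facts, the $t$-th cut multiplies $\nu(\mathcal P)$ by at most $\min\{1-1/e,\ e^{-rD_t^2/8}\}$. So there are at most $3H$ cuts, and $\sum_tD_t^2\le8H/r$. By Cauchy–Schwarz,
$$\sum_tD_t\le\sqrt{24}\,H/\sqrt r\le5\sqrt r\ln(9/\epsilon).\qquad∎$$

## References

- **[ACJJS21]** H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS 2021.
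- **[BGJST23]** A. Bouland, Y. Getachew, Y. Jin, A. Sidford, K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. arXiv:2301.03763.
- **[BKLLS20]** S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA 2020.
- **[Caf00]** L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.
- **[CHW12]** K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.
- **[CJJS21]** Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT 2021.
- **[Cla95]** K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
- **[DH96]** C. Dürr, P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
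- **[Dvo61]** A. Dvoretzky. Some results on convex bodies and Banach spaces. Proc. Internat. Sympos. Linear Spaces, 1961.
- **[GK95]** M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett., 1995.
- **[GKNS21]** A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS 2021.
- **[Ham22]** Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. arXiv:2207.11014.
- **[LV07]** L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- **[NY83]** A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- **[PST95]** S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res., 1995.
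- **[SW16]** S. Shalev-Shwartz, Y. Wexler. Minimizing the maximal loss: how and why. ICML 2016.
- **[vAG19]** J. van Apeldoorn, A. Gilyén. Quantum algorithms for zero-sum games. arXiv:1904.03180.
- **[WZL24]** H. Wang, C. Zhang, T. Li. Near-optimal quantum algorithm for minimizing the maximal loss. ICLR 2024; arXiv:2402.12745.
- **[Zha19]** M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
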